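# Sharp Minimax Regret for Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coded caching in a bipartite network, where $J$ caches of size $C$ serve arbitrary requests for $N$ files, each user reaches at most $\deg$ caches, and a request is worth at most $w$. Paschos, Destounis and Iosifidis obtained regret $w\sqrt{2\deg JCT}$ over $T$ slots. We show that $\deg$ can be replaced by $(1+o(1))\ln\Delta$, where $\Delta=\min\{\deg,N/C\}\to\infty$. For long horizons the new bound is optimal in the worst case, including its constant. In fact we find the entire learning curve. When link utilities may vary with time, the minimax regret for every topology, capacity profile, library and horizon is $(1+o(1))\,wT\rho$, where $-\ln(1-\rho)-\rho=H/T$. Here $H$ is an entropy of the network, given by a convex program, and the error vanishes uniformly as the entropy per unit of storage grows. A multiplicative policy with local updates attains the curve. The converse uses random codes to build the hindsight configuration.

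## I. Introduction

In the femtocaching architecture [2], a user assembles a file from coded chunks held by several nearby caches. Paschos, Destounis and Iosifidis [1] showed that such a network can learn its cache contents without any model of the requests. Their main theorem bounds the regret of the Bipartite Supergradient Caching Algorithm (BSCA) by

$$R_T(\mathrm{BSCA})\le w\sqrt{2\deg JCT}.\tag{1}$$

They also observe that the bound persists when link utilities vary with time.

### A. Motivation

The factor $\deg$ in (1) suggests that the learning time grows in proportion to the number of caches a user can reach. This would be a serious drawback of dense deployments. The lower bound of [1] concerns one cache, so it cannot tell whether the drawback is real. Moreover, (1) sees the topology only through its largest degree, and it is vacuous until $T$ exceeds $2\deg JC$. We therefore ask: *exactly how much utility must a given network lose while it learns, at each horizon?*

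### B. Methodology and Contributions

We associate with each network an entropy $H$, and prove upper and lower regret bounds that agree to first order when $H$ is large relative to the total storage. The contributions are the following.

- *Faster learning.* We give the Shifted Multiplicative Caching Algorithm (SMCA). Its guarantee is (1) with $\deg$ replaced by $(1+\gamma)\ln(1+\deg/\gamma)$, for any chosen $\gamma>0$ (Theorem 1).
- *The learning curve of every topology.* With time-varying utilities, the minimax regret is $(1+o(1))\,wT\rho(H/T)$, uniformly over all horizons (Theorem 2 and Corollary 1).
- *The optimal form of (1).* With fixed utilities, the worst-case minimax regret is $(1+o(1))\,wT\rho(JC\ln\Delta/T)$, already for hit-ratio maximization (Corollary 2). When $T/(JC\ln\Delta)\to\infty$, this equals
$$(1+o(1))\,w\sqrt{2JCT\ln\Delta}.$$
- *A coded converse.* Our hindsight configuration spreads each file over many caches. Whole-file benchmarks provably cannot yield the sharp constant.

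### C. Paper Organization

Section II reviews earlier work, and Sections III and IV set up the problem. Section V analyzes SMCA, whose projection step is treated in Section VI. Section VII proves the lower bound, Section VIII transfers it to fixed utilities, and Section IX concludes.

## II. Background and Related Work

### A. Caching Networks

Bhattacharjee, Banerjee and Sinha [3] proved a single-cache lower bound of order $\sqrt{CT}$. They also gave network lower bounds for a model in which all users request a file in every slot. For that model, Paria and Sinha [4] designed a policy that is optimal within a factor $\tilde O(I^{3/8})$ for $I$ users. Si Salem, Neglia and Ioannidis [5] applied entropic mirror descent to one cache with batched requests. Mhaisen et al. [7] bounded the $(1-1/e)$-regret of uncoded networks.

For the present model, Mhaisen, Iosifidis and Leith [6] state the bound $2\sqrt{1+JC}\,(\sum_t\|c_t-\tilde c_t\|^2)^{1/2}$, where $c_t$ is the gradient in the routing variables and $\tilde c_t$ is its prediction. They deduce a degree-free estimate from $\|c_t-\tilde c_t\|^2\le2w^2$. That step counts one cache per request. With $\deg$ reachable caches, $\|c_t\|^2$ can be $w^2\deg$, which returns the order of (1). Corollary 2 shows that no bound $O(w\sqrt{JCT})$ holds in general. None of these works determines the leading constant of the minimax regret of a network.

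### B. Online Learning and Coding

Multiplicative updates for thresholded sums go back to Winnow [8]. The closest analysis to our upper bound is that of Sabato et al. [9]. They use local norms to learn nonnegative predictors under the hinge loss, with squared regret logarithmic in the ambient dimension, which here would be $NJ$. Their iterates need not satisfy capacity constraints. We borrow the shifted entropy from competitive analysis [10], and the capped entropic projection from [11], [5]. The potential argument is the standard one for experts [12].

The quantity $H$ is a finite-library version of the entropy of a convex corner [13]. Our converse adapts the ideas of soft covering [14] and likelihood encoding [15]. The additional difficulty is that the resulting configuration must satisfy two families of constraints exactly.

## III. System Model

We use the model of [1].

**Network Connectivity.** There are caches $\mathcal J=\{1,\dots,J\}$ and a finite set $\mathcal I$ of user locations. Location $i$ reaches the possibly empty set $\mathcal J_i\subseteq\mathcal J$, and $\deg=\max_i|\mathcal J_i|$. Every cache is reachable from some location. An origin server holds all $N$ files, each of unit size.

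**File Requests.** In slot $t=1,\dots,T$, one file $n_t$ is requested at one location $i_t$.

**Caching.** Cache $j$ has integer capacity $1\le C_j<N$, and $K=\sum_jC_j$ is the total storage. Files are MDS coded, and $y^{n,j}$ is the amount of file $n$ held by cache $j$. The feasible configurations are

$$\mathcal Y=\Big\{y\in[0,1]^{N\times J}:\ \sum_ny^{n,j}\le C_j\ \text{ for all }j\Big\}.$$

A configuration is *full* if all capacity constraints are tight. A policy chooses $y_t\in\mathcal Y$, possibly at random, from the observations of the earlier slots. It may know $T$.

**Routing.** A request takes an amount $z^j\in[0,y^{n_t,j}]$ from each $j\in\mathcal J_{i_t}$, with $\sum_jz^j\le1$. The origin supplies the rest.

## IV. Problem Statement & Formulation

### A. Cache Utility

A unit delivered by cache $j$ in slot $t$ is worth $w_t^j\in[0,w]$. Under optimal routing, the utility is

$$f_t(y)=\max\Big\{\sum_{j\in\mathcal J_{i_t}}w_t^jz^j:\ \sum_jz^j\le1,\ \ 0\le z^j\le y^{n_t,j}\Big\}.$$

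With *static utilities*, $w_t^j=w^{n_t,i_t,j}$ is read from a known table. With *dynamic utilities* [1, Sec. VIII], the values $w_t^j$ are arbitrary and are revealed with the request. We work with dynamic utilities until Section VIII, so our upper bounds cover both cases. In all proofs we rescale to $w=1$.

### B. Problem Formulation

The regret of a policy $\sigma$ and the minimax regret are

$$R_T(\sigma)=\sup_P\ \mathbb E\Big[\max_{y\in\mathcal Y}\sum_{t=1}^Tf_t(y)-\sum_{t=1}^Tf_t(y_t)\Big],\qquad R_T^*=\inf_\sigma R_T(\sigma),$$

where $P$ ranges over all distributions of the sequence of requests and utilities. Our goal is to determine $R_T^*$.

### C. Problem Properties

**Definition 1 (Network entropy).** Let $\mathcal P=\{\delta\in\mathbb R_+^J:\sum_{j\in\mathcal J_i}\delta_j\le1\text{ for all }i\}$. Set

$$H=\min_{\delta\in\mathcal P}\ \sum_jC_j\ln\frac{2}{\delta_j+C_j/N},\qquad h=\frac HK,\tag{2}$$

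and let $\delta^*$ be the minimizer.

The factor 2 makes every term positive. It does not affect first-order statements as $h\to\infty$.

For $b>0$, let $\rho(b)\in(0,1)$ be the solution of $-\ln(1-\rho)-\rho=b$, and put $F(B,T)=T\rho(B/T)$.

**Lemma 1.** *For $B,T>0$,*

$$F(B,T)=\min_{\theta>0}\frac{B+(\theta-\ln(1+\theta))T}{\theta}.\tag{3}$$

*Hence $F$ is nondecreasing in both arguments and homogeneous of degree one. Moreover, $\min\{1/2,\sqrt b\}\le\rho(b)\le\sqrt{2b}$, $\ \rho(b)\ge1-e^{-b}$, and $\rho(b)\sim\sqrt{2b}$ as $b\to0$.*

*Proof.* Put $r=\theta/(1+\theta)$. The derivative of the ratio in (3) has the sign of $-\ln(1-r)-r-B/T$. The minimum is therefore at $r=\rho(B/T)$, where the ratio equals $T(1-r/\theta)=Tr$. The estimates follow from $\rho^2/2\le b\le\rho^2/(2(1-\rho))$ and $-\ln(1-\rho)\ge b$. ∎

## V. Shifted Multiplicative Caching Algorithm

### A. Optimal Routing

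As in [1], we obtain a supergradient from the dual of the routing program:

$$f_t(y)=\min_{\alpha\ge0}\Big\{\alpha+\sum_{j\in\mathcal J_{i_t}}(w_t^j-\alpha)_+\,y^{n_t,j}\Big\}.$$

Let $\alpha_t$ be a minimizer at $y_t$. Set $g_t^{n_t,j}=(w_t^j-\alpha_t)_+$ for $j\in\mathcal J_{i_t}$, and let all other entries of $g_t$ be zero. The entries lie in $[0,1]$, and

$$f_t(y_t)=\alpha_t+g_t^\top y_t,\qquad f_t(u)\le\alpha_t+g_t^\top u\quad\text{for all }u\in\mathcal Y.\tag{4}$$

Although $\|g_t\|^2$ can equal $\deg$, (4) shows that $g_t^\top y_t\le1$. The cost of a multiplicative step is governed by this smaller quantity.

### B. Caching Update

Fix $\delta\in\mathcal P$ and $\gamma>0$, and define

$$s_j=\gamma\delta_j,\qquad B=\sum_jC_j\ln\frac{1+s_j}{C_j/N+s_j}.$$

Let $\theta$ be the minimizer in (3) for the arguments $(B,(1+\gamma)T)$.

> **Algorithm 1 (SMCA).** Start from $y_1^{n,j}=C_j/N$. In each slot $t$:
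>
> 1. Route the request and compute $g_t$.
> 2. Set $q^{n,j}=(y_t^{n,j}+s_j)(1+\theta)^{g_t^{n,j}}-s_j$.
> 3. Set $y_{t+1}^{n,j}=\big[\zeta_j(q^{n,j}+s_j)-s_j\big]_0^1$, where $[\cdot]_0^1$ clips to $[0,1]$ and $\zeta_j>0$ is chosen to fill cache $j$ exactly.

For a full configuration $u$, we track the potential

$$\Phi(y)=\sum_{n,j}\Big[(u^{n,j}+s_j)\ln\frac{u^{n,j}+s_j}{y^{n,j}+s_j}-u^{n,j}+y^{n,j}\Big]\ge0,$$

with $0\ln0=0$. Lemma 2 in Section VI shows that step 3 is well defined and does not increase $\Phi$.

### C. Performance of SMCA

> **Theorem 1.** *On every network, $R_T(\mathrm{SMCA})\le wF(B,(1+\gamma)T)$. In particular:*
>
> *(a) With $\delta_j=1/\deg$,*
> $$R_T(\mathrm{SMCA})\le w\sqrt{2(1+\gamma)\ln(1+\deg/\gamma)\,KT}.$$
>
> *(b) With $\delta=\delta^*$ and $\gamma=1$, the regret is at most $2w\sqrt{HT}$.*
>
> *(c) If $h\ge e$, then with $\delta=\delta^*$ and $\gamma=1/h$,*
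> $$R_T(\mathrm{SMCA})\le\Big(1+\frac{\ln h}{h}\Big)\,wT\rho(H/T).$$

*Proof.* Fix the sequence of requests and utilities. Each $f_t$ is nondecreasing, so some best static configuration $u$ is full. Write $\eta=\ln(1+\theta)\le\theta$, and let $s$ be the vector with entries $s^{n,j}=s_j$. Since $\delta\in\mathcal P$, we have $g_t^\top s\le\gamma$. Using Lemma 2, the inequality $(1+\theta)^g-1\le\theta g$ on $[0,1]$, and (4), we get

$$\begin{aligned}
\Phi(y_t)-\Phi(y_{t+1})&\ge\Phi(y_t)-\Phi(q)\\
&\ge\eta\,g_t^\top(u+s)-\theta\,g_t^\top(y_t+s)\\
&\ge\eta\,(f_t(u)-\alpha_t)-\theta\,(f_t(y_t)-\alpha_t)-(\theta-\eta)\gamma\\
&\ge\theta\,(f_t(u)-f_t(y_t))-(\theta-\eta)(1+\gamma).
\end{aligned}$$

The last step uses $\alpha_t\ge0$ and $f_t(u)\le1$.

For the initial potential, we have in each coordinate

$$(u+s)\ln\frac{u+s}{y_1+s}\le u\ln\frac{1+s}{y_1+s}+s\,\frac{u-y_1}{y_1+s}.$$

Within a cache, $y_1$ and $s$ are constant and the entries of $u-y_1$ sum to zero. Hence $\Phi(y_1)\le B$. Summing over the slots bounds the regret by

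$$\frac{B+(\theta-\eta)(1+\gamma)T}{\theta}=F(B,(1+\gamma)T).$$

For (a), use $B\le K\ln(1+\deg/\gamma)$ and $F(B,T)\le\sqrt{2BT}$. For the other parts, note that $\gamma\le1$ implies

$$B\le\sum_jC_j\ln\frac{2}{\delta_j+C_j/N}+K\ln\frac1\gamma.\tag{5}$$

This gives (b). In case (c), both $B/H$ and $1+\gamma$ are at most $1+(\ln h)/h$, and Lemma 1 applies. ∎

Since $K\le JC$, part (a) with $\gamma=1$ improves (1) for every $\deg\ge3$, and it tends to a bound no larger than (1) as $\gamma\to\infty$. For $\deg=100$, the choice $\gamma=1/4$ replaces the factor 100 by less than 7.5.

## VI. Cache Projection

**Lemma 2.** *In step 3, a suitable $\zeta_j\in(0,1]$ exists, all entries of $y_{t+1}+s$ are positive, and $\Phi(y_{t+1})\le\Phi(q)$ for every full $u$.*

*Proof.* By induction, $y_t$ is full and $q+s\ge y_t+s>0$. The load of cache $j$ is continuous in $\zeta_j$. It is zero at $\zeta_j=0$ and at least $C_j$ at $\zeta_j=1$. This gives existence, and positivity follows from $\zeta_j>0$.

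Write $y'=y_{t+1}$ and suppress the indices. Then

$$\Phi(q)-\Phi(y')=\sum(u-y')\ln\frac{y'+s}{\zeta(q+s)}+\sum\Big[(y'+s)\ln\frac{y'+s}{q+s}-y'+q\Big].$$

Inserting $\zeta$ is allowed because $u-y'$ sums to zero in each cache. The terms of the second sum are nonnegative. In the first sum, the logarithm vanishes at unclipped entries. Both factors are nonnegative at entries clipped to 0, and both are nonpositive at entries clipped to 1. ∎

The load is piecewise linear in $\zeta_j$ with at most $2N$ breakpoints, so sorting finds $\zeta_j$ in $O(N\log N)$ operations. Only caches that the requester reaches are updated, and only the share of the requested file can increase.

## VII. Regret Lower Bound

> **Theorem 2.** *For every $\epsilon\in(0,1/20]$ there is $h_0(\epsilon)$ such that every network with $h\ge h_0(\epsilon)$ satisfies*
> $$R_T^*\ge(1-11\epsilon)\,wT\rho(H/T)\qquad\text{for all }T\ge1.$$
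> *Also, there is an absolute constant $c>0$ such that every network with $N\ge2\max_jC_j$ satisfies $R_T^*\ge c\,w\min\{T,\sqrt{HT}\}$. Both bounds use only utilities in $\{0,w\}$.*

Call a cache *active* in a slot if it is reachable and its utility is 1. We make all files that are of use to a given cache equally valuable in expectation, so that no policy can gain by learning. We then build a hindsight configuration that exploits the fluctuations. It must fill the relevant caches exactly, and it must never offer a request more than one unit. A small violation of either condition could cost an amount linear in $T$, whereas the gain is of order $\sqrt T$.

### A. Parameters

Fix $\epsilon$ and put $b=H/T$. Until Section VII-E, assume $b\le b_0:=2\ln(1/\epsilon)$. Define

$$r=\rho(b),\quad\theta=\frac r{1-r},\quad\psi=(1+\theta)\ln(1+\theta)-\theta,\quad A=\frac e{\epsilon^2},\quad m=\Big\lceil\frac{6A^2}{\epsilon^2}\Big\rceil.$$

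Then $1+\theta=e^{b+r}\le A$ and $\psi=(1+\theta)b$. Taylor's formula gives $\theta^2/(2A)\le\psi\le\theta^2/2$. For an integer $l\ge1$, set

$$M_l=\lceil e^{(1-\epsilon)l}\rceil,\quad V_l=\Big\lceil\frac{(1-5\epsilon)mM_l}{1+\theta}\Big\rceil,\quad D_l=\lceil e^{2l}\rceil,\quad p_l=\frac{(1-5\epsilon)\,l}{(1+\theta)H},\quad\mu_l=Tp_l.$$

These numbers satisfy $M_l\le V_l\le mM_l$ and

$$\mu_l\psi=(1-5\epsilon)l,\qquad l\le\theta^2\mu_l\le2Al,\qquad\theta\mu_l=(1-5\epsilon)\frac lH\,F(H,T).\tag{6}$$

Below, $l_0$ is a sufficiently large integer depending only on $\epsilon$. All implicit constants depend only on $\epsilon$.

### B. Partition into Cells

The *level* of cache $j$ is $l_j=\lfloor\ln\frac2{\delta_j^*+C_j/N}\rfloor\ge0$. Thus

$$\delta_j^*+C_j/N\le2e^{-l_j},\qquad H-K\le\sum_jC_jl_j\le H.\tag{7}$$

For each level $l\ge l_0$, choose $Q_l=\lfloor N/M_l\rfloor$ disjoint *blocks* of $M_l$ files. If cache $j$ has level $l$, then (7) gives $N/M_l\ge C_je^{\epsilon l}/4$, so $Q_l\ge2C_j$.

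A *cell* of level $l$ consists of one such block, one location $i$, and $V_l$ distinct caches of level $l$ in $\mathcal J_i$. Take a maximal family of cells in which every cache $j$ belongs to at most $C_j$ cells, all with different blocks.

**Lemma 3.** *The sum of $lV_l$ over all cells of the family is at least $H-O(K)$.*

*Proof.* Let $U_l$ be the set of caches $j$ of level $l\ge l_0$ that belong to fewer than $C_j$ cells. Fix a location $i$. For each block, fewer than $V_l$ caches of $U_l\cap\mathcal J_i$ have not yet used that block, since otherwise we could add a cell. Each cache in $U_l$ leaves at least $Q_l/2$ blocks unused. Double counting gives $|U_l\cap\mathcal J_i|\le2V_l$.

The KKT conditions for (2) provide multipliers $\lambda_i\ge0$, supported on tight constraints, such that

$$\frac{C_j}{\delta_j^*+C_j/N}\le\sum_{i:\,j\in\mathcal J_i}\lambda_i,$$

with equality when $\delta_j^*>0$. Multiplying by $\delta_j^*$ and summing over $j$ gives

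$$\sum_i\lambda_i=\sum_j\frac{C_j\delta_j^*}{\delta_j^*+C_j/N}\le K.$$

Together with (7), this yields

$$\sum_{j\in U_l}C_j\le2e^{-l}\sum_i\lambda_i|U_l\cap\mathcal J_i|\le4V_le^{-l}K\le8me^{-\epsilon l}K.$$

Every other cache of level at least $l_0$ belongs to exactly $C_j$ cells. The sum in the lemma is therefore at least

$$\sum_jC_jl_j-l_0K-8mK\sum_{l\ge1}le^{-\epsilon l}\ \ge\ H-O(K).\qquad∎$$

### C. The Request Process

If a cache $j$ of level at least $l_0$ belongs to $e_j<C_j$ cells, give it $C_j-e_j$ distinct *filler* files outside the blocks of its cells. This is possible because $Q_{l_j}\ge2C_j$.

In each cell of level $l$, give every cache $j$ a codeword $c^j\in[m]^{D_l}$, to be chosen in Lemma 4. For an integer $v$, let $k(v)\in[D_l]$ be congruent to $v$ modulo $D_l$.

Independently in each slot, draw one of the following outcomes.

- For each cell of level $l$, each file $n$ in its block and each symbol $a\in[m]$, with probability $p_l$ request $n$ at the location of the cell. If this is the cell's $v$-th request for $n$, activate exactly those caches $j$ of the cell with $c^j_{k(v)}=a$.
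- For each filler file $n$ of a cache $j$, with probability $p_{l_j}$ request $n$ at a fixed location that reaches $j$, and activate only $j$.
- With the remaining probability, issue a request with no active cache.

A cell has total probability $mM_lp_l\le lV_l/H$, and a filler has probability at most $l_j/H$. By (7), these probabilities sum to at most one.

Given the past, the probability that file $n$ is requested while cache $j$ is active is either $p_{l_j}$ or zero. It is zero if $l_j<l_0$. The utility never exceeds the amount held by the active caches, so every policy satisfies

$$\mathbb E\sum_{t=1}^Tf_t(y_t)\le\sum_{j:\,l_j\ge l_0}C_j\mu_{l_j}.\tag{8}$$

### D. The Hindsight Configuration

Consider one cell of level $l\ge l_0$, and drop the subscript $l$. The indices $n$ and $j$ now range over its $M$ files and $V$ caches.

**Lemma 4.** *There are fixed codewords, and amounts $u^{n,j}\ge0$ depending on the requests, such that $\sum_nu^{n,j}=1$ for every $j$ and the expected utility of $u$ on the cell's requests is at least*

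$$V\mu+(1-4\epsilon)V\theta\mu.$$

*Proof.* Here $o(1)$ refers to $l\to\infty$, uniformly in all parameters except $\epsilon$. We use the following Chernoff bounds. Let $S$ be a sum of independent variables in $[0,\Lambda]$, and let $0<x\le1$. If $\mathbb ES\le E$, then $\mathbb P(S\ge(1+x)E)\le e^{-x^2E/(3\Lambda)}$. If $\mathbb ES\ge E$, the same bound holds for $\mathbb P(S\le(1-x)E)$.

Draw the codewords independently and uniformly, and independently of the files and symbols. Let $\nu_n$ be the number of the cell's requests for $n$, and let $a_{n,1},\dots,a_{n,\nu_n}$ be their symbols. Given the counts, all symbols are independent and uniform. Define

$$\phi(a,a')=\begin{cases}1+\theta,&a=a',\\1-\theta/(m-1),&a\ne a'.\end{cases}$$

If one argument is fixed and the other is uniform, $\phi$ has mean 1 and variance $\theta^2/(m-1)$. Also $\phi\ge1/2$ and $|\ln\phi|\le\theta$. For a word $c\in[m]^D$, put

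$$X_n(c)=\#\{v\le\nu_n:a_{n,v}=c_{k(v)}\},\qquad L_n(c)=\prod_{v\le\nu_n}\phi(a_{n,v},c_{k(v)}).$$

Thus $X_n(c^j)$ counts the cell's requests for $n$ at which $j$ is active. With $\Lambda=e^{(1-2\epsilon)l}$, define the truncated weight

$$\hat L_n(c)=L_n(c)\cdot\mathbf 1\{L_n(c)\le\Lambda,\ \ X_n(c)\ge\mu+(1-2\epsilon)\theta\mu\}.$$

Cache $j$ will divide its unit of storage in proportion to $\hat L_n(c^j)$. Note that $M/\Lambda\ge e^{\epsilon l}$.

*Step 1: the counts.* Each $\nu_n$ is binomial with mean $m\mu$. Since $r\ge\theta/A$, (6) gives $\epsilon^2r^2m\mu/3\ge2l$. Hence, with probability at least $1-2Me^{-2l}=1-o(1)$,

$$|\nu_n-m\mu|\le\epsilon r\,m\mu\quad\text{for all }n.$$

In Steps 2–4 we condition on such counts. By (6), they satisfy $\nu_n\theta^2=O(l)$.

*Step 2: each cache has enough weight.* Fix $n$ and $c$. Reweight the law of the symbols by the density $L_n(c)$. Under the new law the symbols remain independent, and each matches its coordinate of $c$ with probability $(1+\theta)/m$. Moreover, $\mathbb E\hat L_n(c)$ is the probability under this law that both truncation conditions hold.

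Under the new law, $X_n(c)$ has variance $O(\mu)$ and mean at least

$$(1-\epsilon r)(1+\theta)\mu=\mu+(1-\epsilon)\theta\mu.$$

Using $(1-x)\ln(1-x)\le-x+x^2$ with $x=\theta/(m-1)$, each summand of $\ln L_n(c)$ has mean at most

$$\frac1m\Big(\psi+\frac{\theta^2}{m-1}\Big)\le\frac{(1+\epsilon)\psi}m.$$

So $\ln L_n(c)$ has mean at most $(1+\epsilon)^2(1-5\epsilon)l\le(1-3\epsilon)l$, and variance at most $\nu_n\theta^2=O(l)$. By Chebyshev's inequality and $\theta^2\mu\ge l$, each truncation condition fails with probability $O(1/l)$. Therefore $\mathbb E\hat L_n(c)\ge1-\epsilon$.

Return to the original law. For fixed $c$, the variables $\hat L_n(c)\in[0,\Lambda]$ are independent across files. Their sum is below $(1-2\epsilon)M$ with probability at most $\exp(-\Omega(e^{\epsilon l}))$. A union bound over the $V$ caches shows that, with probability $1-o(1)$,

$$S_j:=\sum_n\hat L_n(c^j)\ge(1-2\epsilon)M\quad\text{for all }j.\tag{9}$$

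*Step 3: no symbol carries too much weight.* Let $\mathbb E_c$ denote the average over a uniform word. We claim that, with probability $1-o(1)$ over the symbols,

$$\mathbb E_c\big[L_n(c)\mathbf 1\{c_k=a\}\big]\le\frac{(1+\epsilon)(1+\theta)}m\quad\text{for all }n,k,a.\tag{10}$$

Fix $n$, and write

$$W_k(a)=\prod_{v\le\nu_n:\,k(v)=k}\phi(a_{n,v},a),\qquad Z_k=\frac1m\sum_aW_k(a),\qquad Z=\prod_{k=1}^DZ_k.$$

The left side of (10) equals $W_k(a)Z/(mZ_k)$. If $\nu_n\le D$, each $W_k$ has at most one factor. Then $Z_k=1$ and $W_k(a)\le1+\theta$, so (10) holds for this file.

Suppose instead that $\nu_n>D$. The number $\tau_k$ of factors in $W_k$ satisfies

$$\tau_k\theta^2\le\kappa:=2\nu_n\theta^2/D=O(le^{-2l}).$$

Each $\ln\phi$ has mean in $[-\theta^2,0]$, because $x-x^2\le\ln(1+x)\le x$ for $x\ge-1/2$. Hoeffding's inequality gives $|\ln W_k(a)|\le\epsilon/4$ for all $k,a$, except with probability at most $2Dm\,e^{-\Omega(1/\kappa)}$. On this event, $W_k(a)/Z_k\le e^{\epsilon/2}$.

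It remains to control $Z$. For a uniform symbol $\mathsf a$, write $\mathbb E[\phi(\mathsf a,a)\phi(\mathsf a,a')]=1+\xi_{aa'}$. By Cauchy–Schwarz, $|\xi_{aa'}|\le\theta^2$. Since $\phi$ averages to 1 in its second argument, $\sum_{a,a'}\xi_{aa'}=0$. As $\kappa\le1$,

$$\mathbb EZ_k^2=\frac1{m^2}\sum_{a,a'}(1+\xi_{aa'})^{\tau_k}\le\frac1{m^2}\sum_{a,a'}\big(1+\tau_k\xi_{aa'}+\kappa^2\big)=1+\kappa^2.$$

The $Z_k$ are independent with mean 1, so $\operatorname{Var}Z\le e^{D\kappa^2}-1=O(l^2e^{-2l})$. Thus $Z\le e^{\epsilon/4}$ except with probability $O(l^2e^{-2l})$. Since $e^{3\epsilon/4}\le1+\epsilon$, a union bound over the $M=O(e^l)$ files proves the claim.

*Step 4: no request is oversupplied.* Condition on symbols that satisfy (10). For fixed $n,k,a$, the variables $\hat L_n(c^j)\mathbf 1\{c_k^j=a\}\in[0,\Lambda]$ are independent across caches. Their sum has mean at most

$$\frac{V(1+\epsilon)(1+\theta)}m\le(1+\epsilon)(1-5\epsilon)M+1\le(1-4\epsilon)M.$$

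Apply the Chernoff bound and a union bound over the $MDm=O(e^{3l})$ triples. With probability $1-o(1)$,

$$\sum_{j:\,c_k^j=a}\hat L_n(c^j)\le(1-2\epsilon)M\quad\text{for all }n,k,a.\tag{11}$$

Call the code *balanced* if, for every $k,a$, at most $M$ of its words have symbol $a$ in coordinate $k$. Since $V/m\le(1-4\epsilon)M$, the same argument shows that the code is balanced with probability $1-o(1)$.

*Step 5: the configuration.* Remove all conditioning, and let $\mathcal G$ be the event that (9) and (11) hold. By averaging, there is a balanced code for which $\mathbb P(\mathcal G)\ge1-\epsilon$. Fix it, and set

$$u^{n,j}=\begin{cases}\hat L_n(c^j)/S_j&\text{on }\mathcal G,\\1/M&\text{otherwise.}\end{cases}$$

In both cases, $\sum_nu^{n,j}=1$ for every $j$, and $\sum_{j:\,c^j_k=a}u^{n,j}\le1$ for all $n,k,a$. Every request can therefore use everything that its active caches hold, and the total utility is exactly

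$$U=\sum_{n,j}u^{n,j}X_n(c^j).$$

On $\mathcal G$, the truncation guarantees $U-V\mu\ge(1-2\epsilon)V\theta\mu$. Outside $\mathcal G$, we have $U-V\mu\ge-\frac1M\sum_{n,j}|X_n(c^j)-\mu|$. In each slot, $X_n(c^j)$ increases with conditional probability $p$, so it is binomial with mean $\mu$, and $\mathbb E|X_n(c^j)-\mu|\le\sqrt\mu$. Consequently,

$$\mathbb EU-V\mu\ge(1-\epsilon)(1-2\epsilon)V\theta\mu-V\sqrt\mu\ge(1-4\epsilon)V\theta\mu,$$

where the last step uses $\sqrt\mu\le\theta\mu/\sqrt l$ from (6). ∎

### E. Proof of Theorem 2

Use the configuration of Lemma 4 in every cell, and store each filler file entirely in its cache. A cache of level at least $l_0$ receives exactly $C_j$ units, supported on disjoint sets of files. The combined configuration is therefore feasible.

Each filler earns $\mu_{l_j}$ in expectation. These terms, together with the terms $V_l\mu_l$ of Lemma 4, add up to the right side of (8). By (6) and Lemma 3,

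$$\begin{aligned}
R_T^*&\ge(1-4\epsilon)\sum_{\text{cells}}V_l\theta\mu_l\\
&\ge(1-4\epsilon)(1-5\epsilon)\big(1-O(1/h)\big)F(H,T)\ \ge\ (1-10\epsilon)F(H,T),
\end{aligned}$$

once $h\ge h_0(\epsilon)$. This proves the first claim when $b\le b_0$.

If $b>b_0$, let $k=\lceil b/b_0\rceil$, so that $b/k\in[b_0/2,b_0]$. Restarting a policy every $T$ slots shows that $R^*_{kT}\le kR_T^*$. Lemma 1 gives $\rho(b/k)\ge1-\epsilon$, and hence

$$R_T^*\ge(1-10\epsilon)\,T\rho(b/k)\ge(1-11\epsilon)\,T\ge(1-11\epsilon)F(H,T).$$

For the second claim, the case $h\ge h_0(1/20)$ follows from the first claim and Lemma 1. Otherwise $H\le h_0(1/20)K$, and we use the pairing argument of [1], [3]. In each slot, draw uniformly one of the $2K$ pairs $(n,j)$ with $n\le2C_j$, request $n$, and activate only $j$. Every policy earns at most $T/2$ in expectation.

Group the $2C_j$ files of cache $j$ in twos, and store from each group the file that was drawn more often with $j$. This earns $T/2+K\,\mathbb E|Y|/2$, where $Y$ is the difference of the two counts in a group. With $x=T/K$, we have $\mathbb EY^2=x$ and $\mathbb EY^4\le x+3x^2$. Hölder's inequality gives

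$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac12\min\{x,\sqrt x\}.$$

Thus $R_T^*\ge\frac14\min\{T,\sqrt{KT}\}$, which completes the proof. ∎

Theorems 1 and 2, with the trivial bound $R_T^*\le wT$, give the learning curve.

> **Corollary 1 (Regret of network caching).** *With dynamic utilities,*
> $$R_T^*=(1+o(1))\,wT\rho(H/T)\qquad\text{as }h\to\infty,$$
> *uniformly over topologies, capacities, library sizes and horizons. For every network with $N\ge2\max_jC_j$, whatever the value of $h$, we have $R_T^*=\Theta(w\min\{T,\sqrt{HT}\})$ with absolute constants.*

In particular, for fixed $x\in(0,1)$, the horizon needed to guarantee an average loss of at most $xw$ is $(1+o(1))H/(-\ln(1-x)-x)$.

## VIII. Model Generality and Extensions

**Static Utilities.** We now return to the exact setting of (1).

> **Corollary 2.** *Let $d\le J$ and $\Delta=\min\{d,N/C\}$. Among networks with $J$ caches of capacity $C$, degree at most $d$ and static utilities in $[0,w]$, the largest minimax regret is*
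> $$(1+o(1))\,wT\rho\Big(\frac{JC\ln\Delta}T\Big)\qquad\text{as }\Delta\to\infty,$$
> *uniformly in all parameters. One network, with all utilities equal to $w$, attains this value at every horizon.*

*Proof.* For the upper bound, run SMCA with $\delta_j=1/d$ and $\gamma=1/\ln\Delta$. By (5), $B\le JC(\ln(2\Delta)+\ln\ln\Delta)$. Theorem 1 and Lemma 1 give the bound.

For the lower bound, create one location for each set of at most $d$ caches, and let all utilities equal $w$. A request with active set $S$ has the same utility function as a request from location $S$. Hence the proof of Theorem 2 applies to this static network. Averaging the constraints of $\mathcal P$ over all sets of size $d$ gives $\sum_j\delta_j\le J/d$. By Jensen's inequality,

$$H\ge JC\ln\frac2{1/d+C/N}\ge JC\ln\Delta.\qquad∎$$

**Many Users per Location.** The first part of Corollary 1 also holds for any topology with worst-case *static* utilities, provided each location is replicated at least $\deg^3+1$ times. Replication does not change $H$, so only the lower bound needs checking.

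Fix a file $n$ and a location $i$. The cells at $i$ whose blocks contain $n$ have disjoint sets of caches, and each uses at most $mD_l\le V_l^3$ active sets. A cache that has $n$ as a filler lies in none of these cells and contributes one set. Including the empty set, at most $\deg^3+1$ active sets occur for the pair $(n,i)$. Assign each such set $S$ to its own copy $i'$ of $i$, and put $w^{n,i',j}=w\,\mathbf 1\{j\in S\}$. This table, which may depend on $T$, reproduces the request process of Section VII.

**The Role of Coding.** Exponential weights over the $\binom NC^J$ whole-file configurations has regret at most $w\sqrt{JCT\ln(eN/C)/2}$ against the best of them [12, Thm. 2.2]. When $N/C\le d$ and the horizon is long, this is asymptotically half of the value in Corollary 2. A converse based on whole-file benchmarks, as in [1] and [3], therefore cannot reach the sharp constant.

## IX. Conclusions

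The learning time of a coded caching network grows only logarithmically with its degree. The optimal regret is governed, to first order and at every horizon, by one entropy and one universal curve, and a local multiplicative policy attains it.

Two questions remain open. For bounded $h$, we determine the regret only up to a constant factor. Also, a particular static utility table can be easier than the worst one: a single location with equal utilities behaves like one large cache. Finding the sharp constant for each such table requires a finer invariant than $H$.
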